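# Exact Approximation Thresholds for Recoverable Robust Two-Level Network Design on Trees

Claude

*Autonomous unpublished manuscript*

Álvarez-Miranda, Ljubić, Raghavan and Toth proved that the recoverable robust two-level network design problem is NP-hard on trees, and gave a mixed integer model for this case. We determine how well the tree case can be approximated when the scenarios are listed in the input. Unless P = NP, the best ratio is $\mathrm e/(\mathrm e-1)$, even on stars with uniform costs. This is also the integrality gap of their model. If each scenario has at most $d$ primary customers, then under the Unique Games Conjecture the best ratio is a rational number determined by the fractional covering numbers of set systems on $d$ points. For $d=2,3,4$ it is $4/3$, $36/25$ and $540/361$. Finally, we allow a fixed number $h$ of recovery stages on an explicit scenario tree. Unless P = NP, the best ratio is then $1/\alpha_h$, where $\alpha_0=1$ and $\alpha_h=1-\mathrm e^{-\alpha_{h-1}}$, and it grows like $h/2$. In all our hard instances, the ratio of recovery cost to first-stage upgrade cost grows with the instance.

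Key words: network design, recoverable robustness, hardness of approximation, integrality gap

---

## 1. Introduction

A network operator who does not yet know which customers will need a premium service can upgrade links now, or wait and upgrade the necessary ones at a higher price. The Recoverable Robust Two-Level Network Design (RRTLND) problem of Álvarez-Miranda et al. (2015) models this choice. One builds a spanning tree, installs the primary technology on part of it, and pays in addition for the worst-case late upgrade over a list of scenarios.

The case in which the network is already a tree has a special role in that work. It is NP-hard, yet the primal heuristic of the branch-and-cut algorithm solves it repeatedly, using a small Mixed Integer Programming (MIP) model. The authors report that this takes very little time. It is natural to ask how strong the model is in the worst case, and what a polynomial-time replacement for it could guarantee.

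### 1.1 Our Contribution and Outline of the Paper

We answer both questions by proving lower bounds that match LP rounding algorithms. Each ratio below is attained in polynomial time, and every smaller constant is NP-hard to attain. The rows marked UGC assume the Unique Games Conjecture for the lower bound. The parameters $d\ge2$ and $h\ge1$ are fixed.

| Instances | Threshold | Assumption |
|---|---|---|
| Trees, or stars with uniform costs | $\mathrm e/(\mathrm e-1)\approx1.582$ | none |
| Trees, at most $d$ customers per scenario | $\rho_d=\frac43,\frac{36}{25},\frac{540}{361},\dots$ | UGC |
| Stars with uniform costs, at most $d$ customers per scenario | $\sigma_d=\frac43,\frac{18}{13},\frac{24}{17},\dots$ | UGC |
| Trees, $h$ recovery stages | $1/\alpha_h\approx1.582,\ 2.134,\ 2.673,\dots$ | none |

The NP-hardness proof of Álvarez-Miranda et al. uses stars with uniform costs and two customers per scenario. Under the UGC, the threshold for that class is thus $4/3$.

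All the lower bounds use one construction. It combines several hard covering instances, weighted so that an algorithm gains almost nothing by trading first-stage cost against recovery cost.

In §1.2 we define the problem and review related work. The construction and the threshold $\mathrm e/(\mathrm e-1)$ are given in §2. Scenarios of bounded size are treated in §3, and several recovery stages in §4. Conclusions follow in §5.

### 1.2 The RRTLND Problem on Trees

**The Problem** We are given a tree $G=(V,E)$ with $n$ nodes and root $r$, and a list $K$ of scenarios. Scenario $k$ has a set $P^k$ of primary customers, among which we do not count the root. Let $\mathcal P_k$ be the set of edges on the paths from $r$ to $P^k$. Upgrading edge $e$ costs $u_e\ge0$ in the first stage and $r^k_e\ge u_e$ in scenario $k$. Costs are *uniform* if all $u_e$ are equal and all $r^k_e$ are equal. For a vector $a$ we write $a(S)=\sum_{e\in S}a_e$.

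An edge set is *rooted* if, together with each edge, it contains the path from that edge to $r$. As in the MIP models of Álvarez-Miranda et al., the first-stage primary edges form a rooted set $S$. We minimize

$$\operatorname{cost}(S)=u(S)+R(S),\qquad R(S)=\max_{k\in K}r^k(\mathcal P_k\setminus S).$$

On a tree the secondary technology contributes a constant, which we omit. Our upper bounds remain valid for any nonnegative secondary costs. Our lower bounds remain valid when these costs are zero or sufficiently small.

The LP relaxation of their tree model (T.1)–(T.4) is

$$\begin{aligned}\min\ &\textstyle\sum_e u_es_e+\lambda\\ \text{s.t. }&s_{e'}\ge s_e&&\text{if } e'\text{ is the predecessor of }e,\\ &\lambda\ge\textstyle\sum_{e\in\mathcal P_k}r^k_e(1-s_e)&&\forall k\in K,\\ &s\in[0,1]^E.\end{aligned}\tag{1}$$

**Literature Review** Approximation algorithms for two-stage robust covering with listed scenarios go back to Dhamdhere et al. (2005). On a star, our problem has the objective of single-machine vector scheduling with rejection (Li and Cui 2018): leaves are jobs, scenarios are dimensions, and an early upgrade is a rejection. The ratio $\mathrm e/(\mathrm e-1)$ is known in that setting. It comes from the threshold rounding of Hoogeveen et al. (2003), and we claim no novelty for applying that rounding to (1). We know of no earlier matching hardness result for either problem. Theorem 1 gives one for both, with the number of dimensions part of the input.

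Our NP-hardness results start from the rainbow coloring theorem of Guruswami and Lee (2018). The work closest to §3 is that of Kumar et al. (2011), who show under the UGC that a local LP is optimal for strict monotone constraint satisfaction problems. We borrow their LP and the idea of using one block of nodes for each LP value. Their constraints must be satisfied exactly. Here an algorithm may exceed any recovery budget and pay for it, and we evaluate the resulting trade-off. Our analysis in §3.2 follows Dinur and Safra (2005) and Khot and Regev (2008).

Recoverable robustness with several stages was proposed by Cicerone et al. (2012). Gupta et al. (2013) obtain ratios linear in the number of stages for a different multistage model, with cardinality-based scenarios and uniform inflation.

## 2. Approximability of the RRTLND Problem on Trees

**Theorem 1.** *(i) On trees, a solution of cost at most $\mathrm e/(\mathrm e-1)$ times the value of (1) can be found in polynomial time.*

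*(ii) Approximation within any constant smaller than $\mathrm e/(\mathrm e-1)$ is NP-hard, even on stars with uniform costs.*

*(iii) The integrality gap of (1) is $\mathrm e/(\mathrm e-1)$, even on stars with uniform costs.*

### 2.1 Building a Star from Gadgets

Let $z\ge1$ be rational and let $0<\varepsilon<1$. A *$z$-gadget* is a finite set $W$ with a list of nonnegative vectors $a\in\mathbb Q^W$, called *loads*, each satisfying $a(W)=z$. The gadget is

- *$\varepsilon$-light* if some $U\subseteq W$ with $|U|\ge(1/z-\varepsilon)|W|$ has $a(U)\le1+\varepsilon$ for every load;
- *$\varepsilon$-heavy* if every $U\subseteq W$ with $|U|\ge\varepsilon|W|$ contains the support of some load.

Both properties are preserved by taking disjoint copies. A *$(z,\varepsilon)$-reduction* maps 3SAT formulas to $z$-gadgets in polynomial time. The gadget must be $\varepsilon$-light if the formula is satisfiable, and $\varepsilon$-heavy otherwise.

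Suppose that $N$ and $Nz$ are positive integers. The *complete gadget* has $|W|=\lceil Nz/\varepsilon\rceil$, and its loads are the indicator vectors of all $Nz$-subsets, divided by $N$. It is $\varepsilon$-heavy. For $z=1$ it is also $\varepsilon$-light, so the constant map to this gadget is a $(1,\varepsilon)$-reduction.

For a set $Z$ of rational *levels* $1=z_0<z_1<\dots<z_m$, define

$$D_t=1+\sum_{j=1}^t(z_j-z_{j-1})\Bigl(1-\frac1{z_j}\Bigr),\qquad \rho(Z)=\max_{0\le t\le m}\frac{z_t}{D_t}.\tag{2}$$

The sum is an upper Riemann sum for $1-1/z$. Hence $D_t\ge z_t-\ln z_t$, and the difference tends to zero as the subdivision of $[1,z_t]$ is refined.

**Construction** Fix $t$, and take a $z_j$-gadget on a set $W_j$ for each $j=0,\dots,t$. Put $w_0=1$ and $w_j=z_j-z_{j-1}$ for $j\ge1$. Choose an integer $L$ such that each $Lw_j$ is a multiple of $|W_j|$ and $1/L$ is at most every positive entry of a load. Replace each gadget by disjoint copies of itself, so that $|W_j|=Lw_j$.

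Form a star centered at $r$ whose leaf set is the disjoint union of the $W_j$, and identify each leaf with its edge. All upgrade costs are $1/L$. Each load $a$ gives a scenario whose customers are the support of $a$, with recovery costs $a_e$. The other recovery costs of that scenario play no role and may take any value at least $1/L$.

In our applications the levels and the possible load entries are constants. The star then has polynomial size, and $L$ can be taken larger than any prescribed constant.

**Lemma 1.** *If all the gadgets are $\varepsilon$-heavy, every $S$ has cost at least $(1-\varepsilon)z_t$. If all are $\varepsilon$-light, some $S$ has $u(S)\le D_t-1+\varepsilon z_t$ and $R(S)\le1+\varepsilon$.*

*Proof.* In the heavy case, call $j$ *open* if $|W_j\setminus S|\ge\varepsilon|W_j|$. An index $j$ that is not open contributes at least $(1-\varepsilon)w_j$ to $u(S)$. Since $\sum_jw_j=z_t$, we are done if no index is open. Otherwise let $j$ be the largest open index. The support of some load of total $z_j$ avoids $S$, so

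$$\operatorname{cost}(S)\ge(1-\varepsilon)(z_t-z_j)+z_j\ge(1-\varepsilon)z_t.$$

In the light case, let $U_j$ witness lightness and take $S=\bigcup_j(W_j\setminus U_j)$. Then $R(S)\le1+\varepsilon$ and $u(S)\le\sum_jw_j(1-1/z_j+\varepsilon)=D_t-1+\varepsilon z_t$. □

### 2.2 Hard Stars with Uniform Costs

Guruswami and Lee (2018) prove the following. For all integers $Q,\kappa\ge2$ and every $\varepsilon>0$, it is NP-hard to distinguish between these two cases for a $Q\kappa$-uniform hypergraph:

- the nodes have a $\kappa$-coloring in which every hyperedge contains each color at least $Q-1$ times;
- every set containing at least an $\varepsilon$ fraction of the nodes contains a hyperedge.

**Lemma 2.** *Fix rationals $z>1$ and $\delta>0$. There are an integer $N$ and a polynomial-time map from formulas to stars with the following properties. Costs are uniform, and the recovery cost of an edge is $1/N$. Each scenario has at most $Nz$ customers and satisfies $u(\mathcal P_k)\le\delta$. Moreover:*

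*(a) if the formula is satisfiable, some $S$ has $u(S)\le z-1-\ln z+\delta$ and $R(S)\le1+\delta$;*

*(b) otherwise, every $S$ has cost at least $z-\delta$.*

*Proof.* Choose levels $1=z_0<\dots<z_t=z$ with $D_t\le z-\ln z+\delta/2$, and choose $\varepsilon\le\delta/(2z)$. For $j\ge1$ write $z_j=\kappa_j/\ell_j$ with positive integers $\kappa_j>\ell_j$. Let $N$ be a common multiple of the $\ell_j$ such that $Q_j=N/\ell_j\ge2$ and $\kappa_j/N\le\varepsilon$ for all $j\ge1$.

Apply the Guruswami–Lee reduction to the formula with parameters $Q_j,\kappa_j,\varepsilon$. The hyperedges have size $Nz_j$, so their indicator vectors divided by $N$ form a $z_j$-gadget. If the formula is unsatisfiable, this gadget is $\varepsilon$-heavy.

If the formula is satisfiable, let $U$ be the union of the $\ell_j$ largest color classes. It contains at least a $1/z_j$ fraction of the nodes. It meets each hyperedge in at most

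$$Q_j\kappa_j-(\kappa_j-\ell_j)(Q_j-1)\le N+\kappa_j$$

nodes, so the gadget is $\varepsilon$-light.

For $j=0$ use the complete gadget with the same $N$. Now apply Lemma 1 with $L\ge Nz/\delta$. □

### 2.3 Rounding and Proof of the Threshold

The next lemma is the averaging argument of Hoogeveen et al. (2003), with a parameter $\beta$ that we need in §4.

**Lemma 3.** *Let $s\in[0,1]^E$, $\lambda\ge0$, $\beta>0$ and $\alpha=1-\mathrm e^{-\beta}$. Put $S_\theta=\{e:s_e>\theta\}$. Some $\theta<1$ in $\{0\}\cup\{s_e:e\in E\}$ satisfies*

$$u(S_\theta)+\frac{\lambda}{\beta(1-\theta)}\le\frac1\alpha\Bigl(\sum_eu_es_e+\lambda\Bigr).$$

*Proof.* Draw $\theta$ uniformly from $[0,\alpha)$. Then $\Pr[e\in S_\theta]\le s_e/\alpha$ and $\mathbb E[1/(1-\theta)]=\beta/\alpha$, so some $\theta$ satisfies the inequality. Lower it to the largest listed value that does not exceed it. This leaves $S_\theta$ unchanged and does not increase the left side. □

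*Proof of Theorem 1.* (i) Let $(s,\lambda)$ solve (1). Each $S_\theta$ is rooted. Edges outside it have $1-s_e\ge1-\theta$, so $R(S_\theta)\le\lambda/(1-\theta)$. Try all the values of $\theta$ in Lemma 3, with $\beta=1$.

(ii) Lemma 2 gives a gap of $(z-\delta)/(z-\ln z+2\delta)$. This tends to $\mathrm e/(\mathrm e-1)$ as $z\to\mathrm e$ and $\delta\to0$.

(iii) Build the star from complete gadgets with a common $N$. By Lemma 1, its optimum is at least $(1-\varepsilon)z_t$. Setting $s_e=1-1/z_j$ on $W_j$ and $\lambda=1$ gives a solution of (1) of value $D_t$. Let $\varepsilon\to0$ and $z_t\to\mathrm e$, and refine the levels. Part (i) gives the matching upper bound. □

## 3. Scenarios with Few Primary Customers

Let $\mathcal F$ be a family of sets whose union is a nonempty set $J$. Its *fractional covering number* is

$$\min\Bigl\{\sum_{F\in\mathcal F}y_F\ :\ y\ge0,\ \sum_{F\ni i}y_F\ge1\ \ \forall i\in J\Bigr\}.$$

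Let $Z_d$ be the finite set of numbers that arise in this way with $|J|\le d$. Writing $H_j$ for the $j$th harmonic number, define

$$\rho_d=\rho(Z_d),\qquad \sigma_d=\max_{1\le \ell\le j\le d}\frac{j}{j-\ell(H_j-H_\ell)}.$$

Substitution in (2) shows that $\sigma_d=\max_\ell\rho(Z_{d,\ell})$, where $Z_{d,\ell}=\{j/\ell:\ell\le j\le d\}$.

**Theorem 2.** *Fix $d\ge2$, and suppose that each scenario has at most $d$ customers.*

*(i) There is a polynomial-time $\rho_d$-approximation on trees. Under the UGC every smaller constant is NP-hard to attain. This holds on stars, and also on trees of depth two with scenario-independent recovery costs.*

*(ii) There is a polynomial-time $\sigma_d$-approximation on stars with uniform costs. Under the UGC every smaller constant is NP-hard to attain on these instances.*

A proof of the UGC has been announced (OpenAI 2026). That result would make Theorem 2 unconditional.

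**Values of the Thresholds** One checks directly that $Z_2=\{1,2\}$ and $Z_3=\{1,\frac32,2,3\}$. On four points, suppose that the ground set is not in the family, and count the triples in the family. Four triples give $\frac43$, and three give $\frac32$. Two give $\frac32$ or $2$, and one gives $\frac53$ or $2$. With no triple we obtain a fractional edge cover number, namely $2,\frac52,3$ or $4$. Thus

$$Z_4=\{1,\tfrac43,\tfrac32,\tfrac53,2,\tfrac52,3,4\},$$

and (2) gives $\rho_2=\frac43$, $\rho_3=\frac{36}{25}$ and $\rho_4=\frac{540}{361}$.

The $\ell$-subsets of a $j$-set have fractional covering number $j/\ell$, so $Z_{d,\ell}\subseteq Z_d$. Refining the levels cannot decrease $\rho$, and therefore $\sigma_d\le\rho_d<\mathrm e/(\mathrm e-1)$. Taking $j=d$ and $\ell\approx d/\mathrm e$ shows that both sequences tend to $\mathrm e/(\mathrm e-1)$.

### 3.1 The Algorithm

**Lemma 4.** *Let $Z=\{z_0,\dots,z_m\}$ be a set of levels, and put $z_{m+1}=\infty$. For $x\in[0,1]^E$ let $S_i=\{e:x_e\le1/z_{i+1}\}$. Suppose that each of $S_0,\dots,S_m$ is rooted and satisfies $R(S_i)\le z_iB$. Then one of them has cost at most*

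$$\rho(Z)\Bigl(\sum_eu_e(1-x_e)+B\Bigr).$$

*Proof.* Write $\rho=\rho(Z)\ge1$. Choose a random index $I\in\{0,\dots,m\}$ with

$$\Pr[I<j]=\min\{1,\rho(1-1/z_j)\}\qquad(0\le j\le m).$$

If $1/z_{j+1}<x_e\le1/z_j$, then $e\in S_I$ exactly when $I<j$. Hence $\Pr[e\in S_I]\le\rho(1-x_e)$. This bound also holds when $x_e=0$.

Let $t$ be the last index with $\rho(1-1/z_t)<1$. Then

$$\mathbb E[z_I]=1+\sum_{j=1}^t(z_j-z_{j-1})\bigl(1-\rho(1-1/z_j)\bigr)=z_t-\rho(D_t-1)\le\rho.$$

Adding the bounds on the two expected costs proves the lemma. □

*Proof of the upper bounds in Theorem 2.* A rooted subset of $\mathcal P_k$ is determined by how far it extends along each customer's path, so there are at most $n^d$ such subsets. We can therefore try all possible values of the recovery cost $B$ of an optimal solution.

For each $B$, solve the following LP. Its variables are $x\in[0,1]^E$ and, for each $k$, a probability distribution $p_k$ on the rooted sets $S\subseteq\mathcal P_k$ with $r^k(\mathcal P_k\setminus S)\le B$. Require $x_{e'}\le x_e$ when $e'$ is the predecessor of $e$, and

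$$x_e=\sum_{S\not\ni e}p_k(S)\qquad\forall k\in K,\ e\in\mathcal P_k.$$

Minimize $\sum_eu_e(1-x_e)$. For the correct $B$, the LP value plus $B$ is at most the optimum. The sets $S_i$ of Lemma 4 are rooted, so it remains to show that $R(S_i)\le z_iB$.

(i) Take $Z=Z_d$ and fix $i$ and $k$. Let $J$ be the set of customers in $P^k$ whose paths are not contained in $S_i$. We may assume that $J\ne\emptyset$. For $v\in J$, let $e_v$ be the edge nearest to the root on the path of $v$ that is not in $S_i$. Then $\xi=\min_{v\in J}x_{e_v}>1/z_{i+1}$.

For $S$ in the support of $p_k$, put $F_S=\{v\in J:e_v\notin S\}$. The weights $p_k(S)/\xi$ on these sets fractionally cover $J$, and their total is less than $z_{i+1}$. The fractional covering number belongs to $Z_d$, so there is a fractional cover $(y_S)$ of total at most $z_i$.

Every $e\in\mathcal P_k\setminus S_i$ lies at or below some $e_v$. It therefore lies outside every $S$ with $v\in F_S$, and these sets have total $y$-weight at least one. Hence

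$$r^k(\mathcal P_k\setminus S_i)\le\sum_Sy_S\,r^k(\mathcal P_k\setminus S)\le z_iB.$$

(ii) Let $M$ be the recovery cost of an edge. The case $M=0$ is trivial. Otherwise $B=\ell M$ with $0\le\ell\le d$. If $\ell=0$, the set $\bigcup_k\mathcal P_k$ is optimal.

For $\ell\ge1$ take $Z=Z_{d,\ell}$, so that $z_i=(\ell+i)/\ell$. We have $x(\mathcal P_k)\le\ell$. For $i<m$, it follows that at most $\ell+i$ edges of $\mathcal P_k$ satisfy $x_e>\ell/(\ell+i+1)$. For $i=m$ we have $|\mathcal P_k|\le d=\ell+m$. In both cases $R(S_i)\le z_iB$. □

### 3.2 Gadgets with Small Supports

A *pattern* of value $z>1$ consists of positive rationals $a_1,\dots,a_d$ with sum $z$ and a random set $A\subseteq[d]$ such that

$$\Pr[i\in A]=1/z\ \text{ for all }i,\qquad a(A)\le1\ \text{ always}.$$

In particular, $a_i\le1$ for every $i$. We shall turn any pattern into a reduction.

Let $\mu_p$ be the distribution on subsets of a finite set $\Sigma$ that includes each element independently with probability $p$. The *total influence* of a family is the expected number of elements whose insertion or removal changes membership in the family. We use two standard facts about an upward closed family $\mathcal I$.

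- The derivative of $\mu_p(\mathcal I)$ in $p$ equals the total influence (Russo 1982).
- Fix $\gamma>0$, a bound on the total influence, and a compact subinterval of $(0,1)$ containing $p$. Then $\mathcal I$ differs in $\mu_p$-measure at most $\gamma$ from a family that depends on at most $c$ elements. The constant $c$ depends only on these fixed data (Friedgut 1998; see also Dinur and Safra 2005).

**Lemma 5.** *Fix $0<p<q<1$, $\delta>0$ and $d$. There are constants $c,C$, independent of $\Sigma$, with the following property. For every upward closed $\mathcal I\subseteq2^\Sigma$ with $\mu_p(\mathcal I)\ge\delta$, there are sets $J\subseteq\Lambda\subseteq\Sigma$ with $|J|\le c$ and $|\Lambda|\le C$ such that*

$$\Pr_{T\sim\mu_q}[(T\cup J)\setminus\Delta\notin\mathcal I]<\frac1d\qquad\text{for all }\Delta\subseteq\Sigma\setminus\Lambda\text{ with }|\Delta|\le dc.$$

*Proof.* By the mean value theorem, the total influence is at most $1/(q-p)$ at some $p'\in[p,q]$. Take $\gamma=\delta/(4d)$, and let $\mathcal J$ be the approximating family under $\mu_{p'}$. It depends on a set $J$ of at most $c$ elements.

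Since $\mu_{p'}(\mathcal J)\ge\delta/2$, we have $\Pr_{\mu_{p'}}[T\notin\mathcal I\mid T\in\mathcal J]\le1/(2d)$. The same bound therefore holds conditionally on some value of $T\cap J$. Enlarging that value to $J$ and raising $p'$ to $q$ cannot increase the probability. Thus the event $\mathcal B=\{T\cup J\notin\mathcal I\}$ has $\mu_q$-probability at most $1/(2d)$.

From now on let $T\sim\mu_q$. For $\Delta$ disjoint from $J$, the probability in the lemma equals $\Pr[\mathcal B\mid T\cap\Delta=\emptyset]$. Call such a $\Delta$ *harmful* if $|\Delta|\le dc$ and this probability is at least $1/d$. The empty set is not harmful. Take a maximal collection $\Delta_1,\dots,\Delta_g$ of pairwise disjoint harmful sets.

The indicators $\chi_i$ of the events $T\cap\Delta_i=\emptyset$ are independent. They satisfy

$$\mathbb E\chi_i\ge(1-q)^{dc},\qquad \operatorname{Var}\chi_i\le\mathbb E\chi_i,\qquad \operatorname{Cov}(1_{\mathcal B},\chi_i)\ge\frac{\mathbb E\chi_i}{2d}.$$

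Bessel's inequality gives

$$1\ge\sum_{i=1}^g\frac{\operatorname{Cov}(1_{\mathcal B},\chi_i)^2}{\operatorname{Var}\chi_i}\ge\frac{g(1-q)^{dc}}{4d^2}.$$

So $\Lambda=J\cup\Delta_1\cup\dots\cup\Delta_g$ has bounded size. By maximality, no harmful set avoids it. □

A *unique game* is a bipartite multigraph on $X\cup Y$ with a label set $\Sigma$ and a permutation $\pi_f$ of $\Sigma$ for each edge $f$. A labeling $\psi$ satisfies $f=xy$ if $\pi_f(\psi(x))=\psi(y)$. Khot and Regev (2008) show that the UGC implies the following. For every $\eta>0$ there is a $\Sigma$ such that, for games in which all nodes of $X$ have the same degree, these cases are NP-hard to distinguish:

- some labeling satisfies all edges incident to a set $X'\subseteq X$ with $|X'|\ge(1-\eta)|X|$;
- no labeling satisfies more than an $\eta$ fraction of the edges.

**Lemma 6.** *Assume the UGC. For every pattern $a_1,\dots,a_d$ of value $z$ and every $\varepsilon\in(0,1)$, there is a $(z,\varepsilon)$-reduction in which the positive entries of each load are $a_1,\dots,a_d$.*

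*Proof.* Put $q=1/z$ and choose a rational $p>0$ with $q-\varepsilon/2<p<q$. Take $c,C$ from Lemma 5 with $\delta=\varepsilon/4$. Choose $\eta\le\varepsilon/2$ such that $d^2C^2\eta<\delta^d$, and consider a game as above.

*Construction.* For each $x\in X$ and $T\subseteq\Sigma$, the set $W$ contains $M\mu_p(T)$ copies of $(x,T)$. The constant $M$ is chosen so that all these multiplicities are integers and are at least $2d/\varepsilon$.

Consider any $y\in Y$, any edges $f_i=x_iy$ for $i\in[d]$ (repetitions allowed), and any sets $T_i\subseteq\Sigma$ such that

$$\sum_{i:\ b\in\pi_{f_i}(T_i)}a_i\le1\qquad\forall b\in\Sigma.\tag{3}$$

For every choice of $d$ distinct nodes, the $i$th being a copy of $(x_i,T_i)$, add the load that puts $a_i$ on the $i$th node. The gadget has polynomial size.

*First case.* Let $U$ consist of all copies of the pairs $(x,T)$ with $x\in X'$ and $\psi(x)\in T$. Its density is at least $(1-\eta)p\ge1/z-\varepsilon$. If a copy of $(x_i,T_i)$ lies in $U$, then $\psi(y)\in\pi_{f_i}(T_i)$. By (3), every load has total at most one on $U$. The gadget is $\varepsilon$-light.

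*Second case.* Let $|U|\ge\varepsilon|W|$. Let $\mathcal I_x$ be the upward closure of the family of sets $T$ for which $U$ contains at least $d$ copies of $(x,T)$. The pairs with fewer copies account for at most $\varepsilon|W|/2$ nodes of $U$. So the average of $\mu_p(\mathcal I_x)$ is at least $\varepsilon/2$.

Call $x$ *dense* if $\mu_p(\mathcal I_x)\ge\delta$. At least a $\delta$ fraction of $X$ is dense. For dense $x$, take $J_x\subseteq\Lambda_x$ from Lemma 5. For all other $x$ put $\Lambda_x=\emptyset$.

Choose $y$ with probability proportional to its degree, and then choose $d$ independent uniform edges $f_i=x_iy$ at $y$. Each $x_i$ is uniform on $X$. By Jensen's inequality, all the $x_i$ are dense with probability at least $\delta^d$.

For $i\ne j$, let $\tau$ be the probability that $\pi_{f_i}(\Lambda_{x_i})$ meets $\pi_{f_j}(\Lambda_{x_j})$. Label each $x$ with a random element of $\Lambda_x$. Independently, label each $y$ by choosing a random edge $f=xy$ and a random element of $\pi_f(\Lambda_x)$. Use an arbitrary label whenever the set is empty. This labeling satisfies an expected fraction of at least $\tau/C^2$ of the edges, so $\tau\le C^2\eta$.

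By the choice of $\eta$, there are $y,f_1,\dots,f_d$ for which all $x_i$ are dense and the sets $\pi_{f_i}(\Lambda_{x_i})$ are pairwise disjoint. Write $\mathcal I_i,J_i,\Lambda_i$ for the images of $\mathcal I_{x_i},J_{x_i},\Lambda_{x_i}$ under $\pi_{f_i}$.

For each $b\in\Sigma$ draw an independent copy $A_b$ of the random set of the pattern. Put

$$T'_i=\bigl(\{b:i\in A_b\}\cup J_i\bigr)\setminus\bigcup_{j\ne i}J_j.$$

The set $\{b:i\in A_b\}$ has distribution $\mu_q$. The removed set avoids $\Lambda_i$ and has size at most $dc$. By Lemma 5 and a union bound, some outcome has $T'_i\in\mathcal I_i$ for every $i$.

A label in $J_i$ belongs only to $T'_i$, and $a_i\le1$. A label $b$ outside all the $J_i$ belongs to $T'_i$ exactly when $i\in A_b$. Hence the sets $\pi_{f_i}^{-1}(T'_i)$ satisfy (3).

Each of these sets contains a set $T_i$ for which $U$ has at least $d$ copies of $(x_i,T_i)$. Passing to subsets preserves (3). Choosing distinct copies gives a load supported in $U$, so the gadget is $\varepsilon$-heavy. □

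### 3.3 The Lower Bounds

*Proof of the lower bounds in Theorem 2.* (i) Every $z\in Z_d\setminus\{1\}$ is the value of a pattern with at most $d$ entries. To see this, let $\mathcal F$ have fractional covering number $z$. LP duality gives a rational vector $a\ge0$ of total $z$ with $a(F)\le1$ for all $F\in\mathcal F$. An optimal cover, divided by $z$, defines a random member of $\mathcal F$ that contains each point with probability at least $1/z$. Delete points at random to make these probabilities exactly $1/z$, and discard the points with $a_i=0$.

Let $t$ attain the maximum in $\rho(Z_d)$. Apply Lemma 6 to the same formula for each of $z_1,\dots,z_t$. For $z_0$ use the complete gadget with $N=1$. The star of Lemma 1 has at most $d$ customers per scenario and gives the gap

$$\frac{(1-\varepsilon)z_t}{D_t+\varepsilon(z_t+1)},$$

which tends to $\rho_d$ as $\varepsilon\to0$.

To make the recovery costs independent of the scenario, give every star edge recovery cost $1/L$. Below each leaf, attach one edge for each positive value $a$ that occurs as a load entry, with upgrade cost $0$ and recovery cost $a$. Move each customer to the end of the appropriate new edge. These edges can be bought for free in the first stage exactly when their star edge is bought. The optimum thus changes by at most $d/L$, which can be made arbitrarily small.

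(ii) Let $\ell$ attain $\sigma_d=\rho(Z_{d,\ell})$. For $\ell<j\le d$, take $j$ entries equal to $1/\ell$ and let $A$ be a uniformly random $\ell$-subset of $[j]$. This is a pattern of value $j/\ell$. Build the star as in (i), using the complete gadget with $N=\ell$ for $z_0$. All recovery costs can then be taken equal to $1/\ell$, and the gap tends to $\sigma_d$. □

## 4. The Multi-Stage RRTLND Problem on Trees

Information about the customers may arrive in several steps, with upgrades possible after each step.

**The Problem** An instance with $h$ recovery stages has an explicitly given *scenario tree* whose leaves are at depth $h$. Each node $\nu$ of this tree has a price vector $c^\nu\in\mathbb Q^E_{\ge0}$, and prices do not decrease from parent to child. Each leaf $k$ has a customer set $P^k$. The nodes at depth $i$ form *stage $i$*.

A *policy* assigns a rooted set $S^\nu\subseteq E$ to each node. These sets must grow from parent to child and satisfy $S^k\supseteq\mathcal P_k$ at the leaves. At $\nu$ one pays the prices $c^\nu$ for the newly added edges. The cost of the policy is the largest total payment along a root-to-leaf path. The case $h=1$ is the problem of §1.2.

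**Theorem 3.** *Let $\alpha_0=1$ and $\alpha_h=1-\mathrm e^{-\alpha_{h-1}}$. For every fixed $h\ge1$, the problem on trees with $h$ recovery stages has a polynomial-time $1/\alpha_h$-approximation. Every smaller constant is NP-hard to attain, even if $G$ has depth $h+1$ and prices depend only on the edge and the stage.*

*Proof.* *Upper bound.* Relax each $S^\nu$ to a vector $s^\nu\in[0,1]^E$. Require that it satisfy the predecessor constraints, dominate the vector of its parent, and equal one on $\mathcal P_k$ at a leaf $k$. Charging the prices to the increments gives an LP relaxation of polynomial size.

We show by induction on $h$ that a fractional solution of value $v$ can be rounded to a policy of cost at most $v/\alpha_h$. For $h=0$, buy the required edges.

For $h\ge1$, let $s$ and $u$ be the fractional vector and the prices at stage 0, and put $\lambda=v-\sum_eu_es_e$. Take $\theta$ from Lemma 3 with $\beta=\alpha_{h-1}$. Buy $S_\theta$ and contract it into the root. On the remaining edges, apply the map

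$$\varphi(x)=\frac{\max\{0,x-\theta\}}{1-\theta}$$

to every fractional value. This map is nondecreasing and fixes $1$, so all constraints are preserved. It sends the remaining stage-0 values to zero, and it enlarges increments by a factor of at most $1/(1-\theta)$.

Each child of the root of the scenario tree now carries an instance with $h-1$ recovery stages and a fractional solution of value at most $\lambda/(1-\theta)$. By induction and Lemma 3, the total cost is at most

$$u(S_\theta)+\frac{\lambda}{\alpha_{h-1}(1-\theta)}\le\frac v{\alpha_h}.$$

There are at most $n$ candidates for $\theta$ at each step. Trying them all recursively takes polynomial time for fixed $h$.

*Lower bound.* We prove the following by induction on $h$. For each $y>\alpha_h$, formulas can be mapped in polynomial time to instances whose optimum is at most $y$ in the satisfiable case and at least $1$ otherwise. For $h=0$, use one required edge of price $1$.

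Let $h\ge1$. The expression $(z-1-\ln z+y')/z$ equals $\alpha_h$ at $y'=\alpha_{h-1}$ and $z=\mathrm e^{\alpha_{h-1}}$. We can therefore choose rationals $y'>\alpha_{h-1}$, $z>1$ and $\delta\in(0,1)$ with

$$z-1-\ln z+2\delta+(1+\delta)y'\le y(z-\delta).\tag{4}$$

From the formula, construct the star of Lemma 2 and the instance $\mathcal G'$ given by induction for $h-1$ and $y'$. Attach a copy of the network of $\mathcal G'$ at every leaf of the star, identifying its root with that leaf. Star edges keep their upgrade cost as their price at all stages. An edge in a copy is free at stage 0. At stage $i\ge1$ it costs $1/N$ times its price at stage $i-1$ of $\mathcal G'$.

Stage 1 reveals a scenario $k$ of the star. From then on, the scenario tree is the product of the scenario trees of the copies below $\mathcal P_k$. That is, each step chooses one child in each of these copies, and the final customer set is the union of their customer sets. There are at most $Nz$ factors, a constant, so the instance has polynomial size. Its prices are nondecreasing and depend only on the edge and the stage.

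Suppose that the formula is satisfiable, and take $S$ from Lemma 2(a). At stage 0 buy $S$ and, for free, all copies below it. Once $k$ is revealed, buy $\mathcal P_k\setminus S$ for at most $\delta$ and follow an optimal policy in each copy below these edges. These copies cost at most $y'|\mathcal P_k\setminus S|/N\le(1+\delta)y'$ in total. By (4), the whole policy costs at most $y(z-\delta)$.

Suppose that the formula is unsatisfiable. Fix a policy, and let $S$ be the set of star edges it buys at stage 0. By Lemma 2(b), some $k$ satisfies

$$u(S)+|\mathcal P_k\setminus S|/N\ge z-\delta.$$

The stage-0 set is rooted, so it contains no edge of the copies below $\mathcal P_k\setminus S$. Reveal $k$. At each later step, choose in each of these copies the child that maximizes the optimal remaining cost of that copy, given the purchases made in it so far.

The purchases in a copy always form a rooted set of that copy. So, with this choice, the payments in the copy plus its optimal remaining cost never decrease. This quantity starts at $\operatorname{OPT}(\mathcal G')/N\ge1/N$. The policy therefore pays at least $z-\delta$ along the chosen path.

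Dividing all prices by $z-\delta$ completes the induction. □

The sequence $\alpha_h$ decreases to zero, and $1/(1-\mathrm e^{-\alpha})=1/\alpha+1/2+O(\alpha)$. It follows that $1/\alpha_h=h/2+O(\log h)$. In particular, unless P = NP, no single constant ratio is attainable for every number of stages.

## 5. Conclusions and Future Work

The tree model of Álvarez-Miranda et al. is optimal in the worst case. Unless P = NP, no polynomial-time algorithm improves on its rounding ratio $\mathrm e/(\mathrm e-1)$ by a constant. By the gap in Lemma 2, no polynomially solvable relaxation has a smaller integrality gap either. For scenarios of bounded size, the LP of §3.1 gives better ratios, and these are optimal under the UGC. Each further recovery stage adds about one half to the threshold.

Our hard instances use many scenarios and a large ratio of recovery cost to upgrade cost, so the lower bounds do not apply when either quantity is bounded. The proof of Theorem 3 also uses networks whose depth grows with the number of stages. It would be interesting to know whether its threshold already holds on stars.
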